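\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\ob}{\mathrm{ob}}
\newcommand{\one}{\mathbf 1}
\newcommand{\pt}{\mathsf e}
\allowdisplaybreaks

\title{The Price of Cleaning Adversarial Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a $\beta$-fraction of the data batches is adversarial, robust learners often \emph{clean} the data: they delete suspect batches, retain most genuine ones, and use the empirical distribution of what remains. For every VC family, and every limit on the number of genuine batches deleted, we determine the price of cleaning relative to unrestricted estimation, up to universal constants. It follows that no number of batches and no amount of computation can remove the $\sqrt{\log(1/\beta)}$ factor from the cleaning theorems of Jain and Orlitsky. The factor disappears only when nearly one genuine batch may be sacrificed for each adversarial one. If no genuine batch may be lost, an adversary who reads just a constant number of them makes the error grow with the VC dimension, and can cancel the whole benefit of batching. A new algorithm shows that an adversary who reads none cannot do so. We also derive tight bounds for classification, and a polynomial-time cleaner for unions of intervals.
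\end{abstract}

\section{Introduction}

\subsection{Motivation}
Suppose that each of many sources reports $n$ tosses of a fair coin, and that a small fraction $\beta$ of the sources is adversarial. By chance, about a $\beta$-fraction of the honest sources see a frequency of heads that is too high by roughly $\sqrt{\ln(1/\beta)/(2n)}$. Let the adversarial sources imitate these unlucky ones. An observer may notice that there are twice too many such reports, and may even know that the coin is fair. Yet the observer cannot tell which reports are forged, and loses an honest report for every forged one deleted. Estimating a distribution and cleaning its samples are therefore different tasks.

The estimation task was introduced by Qiao and Valiant~\cite{QV}. Given $m$ batches of $n$ samples each, of which $\beta m$ are adversarial, they showed that for large $m$ the best total-variation error over a finite domain is of order $\beta/\sqrt n$. Without batches it is of order $\beta$.

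Two later results for general domains are both based on cleaning. For any family $\cF$ of subsets with VC dimension $V$, Jain and Orlitsky~\cite{JO} find a sub-collection that retains a $1-\beta/6$ fraction of the good batches, and whose empirical distribution is within $\cF$-distance $O(\beta\sqrt{\log(1/\beta)/n})$ of the target. Their density estimators and classifiers are standard methods run on this sub-collection. Konstantinov, Frantar, Alistarh and Lampert~\cite{KFAL} retain \emph{all} good batches. For VC classes, empirical risk minimization on their output has excess risk $O(\sqrt{V/(mn)}+\beta\sqrt{(V+\log m)/n})$.

Retention is a valuable part of these guarantees. The cleaned data may be released or reused, and deleting a batch may amount to accusing its source. But the lower bound $\beta/\sqrt n$ matches neither result, and does not depend on retention. Can the logarithmic factor in~\cite{JO} be removed? Can its dimension-free error be combined with the perfect retention of~\cite{KFAL}? What happens in between?

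\subsection{Summary of techniques and contributions}
We determine the whole trade-off between the error and the number $r$ of good batches that may be deleted. We do so both for the \emph{adaptive} adversary of~\cite{JO,KFAL}, who sees the good batches, and for an \emph{oblivious} one, who does not. The table shows three points of the trade-off for $m\ge V/\beta^2$. Each entry is tight up to constants, once capped at $\beta$.

\begin{center}
\begin{tabular}{lcc}
\toprule
Good batches deleted & Adaptive adversary & Oblivious adversary\\
\midrule
$r=0$ & $\beta\sqrt{(V+\log m)/n}$ & $\beta\sqrt{(\log m)/n}$\\
$r=\beta m/6$ & $\beta\sqrt{\log(1/\beta)/n}$ & $\beta\sqrt{\log(1/\beta)/n}$\\
$r=\beta m$ & best estimation error & best estimation error\\
\bottomrule
\end{tabular}
\end{center}

Thus both earlier results are optimal for the retention that they promise. Against oblivious adversaries, we improve the bound of~\cite{KFAL} by a factor as large as $\sqrt{V/\log m}$.

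The lower bounds use two attacks. The first is a tuned form of the opening example. The second \emph{frames} $O(r+1)$ good batches by copying them many times. This amplifies their sampling noise, and the copies cannot be removed without the originals.

The adaptive upper bound first deletes too much and then restores batches in groups. The oblivious one tests batches sequentially against a potential built from the corrupted data. Conditioning on the pool of samples, but not on its division into batches, lets us test each good batch without a union bound over $\cF$.

Section~\ref{sec:results} states the results. Sections~\ref{sec:prelim} and~\ref{sec:vc} collect notation and tools. Section~\ref{sec:upper} gives the general algorithms, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:eff} the efficient algorithm.

\subsection{General related work}
Efficient learning from adversarial batches was developed in~\cite{CLM1,JO0,CLM2,JO}, and~\cite{JO2} attained near-optimal sample complexity for piecewise polynomials. Chen, Li and Moitra~\cite{CLM2} suggested that the $\sqrt{\log(1/\beta)}$ factor may be a computational barrier for estimation. Our lower bounds are information-theoretic and apply to cleaning. We make no new claim about unrestricted estimation.

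Limits on the rejection of genuine data appear in selective classification~\cite{GKKM}, and~\cite{GSSV} trades the rejection rate against moment bounds on the retained data. Prefiltering for several downstream learners is studied in~\cite{MDK}. Hiding among plausible honest reports~\cite{BBG}, concentrating poisoned points~\cite{KSL}, and copying an honest worker~\cite{KHJ} are known attack ideas. We use versions of them to prove tight bounds against all cleaners.

Adaptive and oblivious adversaries differ in sample complexity for mean testing~\cite{CHLLN}, but over finite domains they are equivalent after subsampling a polynomially larger data set~\cite{BV}. Subsampling discards good batches, and the separation shown here is not closed by any amount of data.

Our algorithms borrow resilience from~\cite{SCV}, random-playout potentials from~\cite{RSS}, comparison with a dominating measure from smoothed online learning~\cite{HRS,BDGR}, and pairwise rounding from~\cite{AS}.

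\section{Results}\label{sec:results}
The input is a list $B$ of $m$ batches, each of $n$ samples from a domain $\Omega$. An unknown sub-collection $B_G$ of $g=m-a$ \emph{good} batches consists of independent samples from an unknown distribution $p$. An adversary who knows $p$ and the algorithm chooses the other $a=\beta m\ge1$ batches and the order of the list. An \emph{adaptive} adversary does so after seeing the good samples, and an \emph{oblivious} one does so independently of them. As in~\cite{JO}, $\beta\le0.4$ is known.

Let $\cF$ be a family of subsets of $\Omega$ with VC dimension $V$, where $2\le V\le mn$. For a set function $z$, write $\|z\|=\sup_{S\in\cF}|z(S)|$. Let $\bar p_{B'}$ be the empirical distribution of the samples in $B'\subseteq B$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide only universal constants.

Fix an integer $0\le r\le a$, and throughout put $s=r+1$. An \emph{$r$-cleaner} is a possibly randomized algorithm that returns a nonempty $B'\subseteq B$ such that
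\[
\Pr\big(|B_G\setminus B'|\le r\big)\ge 3/4
\]
for every $p$ and every adversary of the type considered. Let $\cC_\ad(r)$ and $\cC_\ob(r)$ be the infima, over $r$-cleaners, of the worst-case value of $\E\|\bar p_{B'}-p\|$ for the two types. Let $\cE_\ad$ and $\cE_\ob$ be the corresponding minimax errors $\E\|\hat p-p\|$ over all estimators $\hat p$.

\subsection{Cleaning in $\cF$ distance}
Define
\[
\Delta_\ad(s)=\min\Bigg\{1,\sqrt{\frac{V/s+\ln(em/s)}{n}}\Bigg\},
\qquad
\Delta_\ob(s)=\min\Bigg\{1,\sqrt{\frac{\ln(em/s)}{n}}\Bigg\}.
\]
The main result holds for each family $\cF$, not just for a worst-case one.

\begin{theorem}\label{th:main}
For all $\cF,m,n,\beta$ and $r$ as above,
\[
\cC_\ad(r)\asymp\cE_\ad+\Big(\beta-\frac rm\Big)\Delta_\ad(s)
\qquad\text{and}\qquad
\cC_\ob(r)\asymp\cE_\ob+\Big(\beta-\frac rm\Big)\Delta_\ob(s).
\]
In particular, for $r\le\beta m/2$,
\[
\cC_\ad(r)\asymp\sqrt{\frac V{mn}}+\beta\,\Delta_\ad(s)
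\qquad\text{and}\qquad
\cC_\ob(r)\asymp\sqrt{\frac V{mn}}+\beta\,\Delta_\ob(s).
\]
\end{theorem}

Theorems 1 and 2 of~\cite{JO} have $r\le\beta m/6$. Their error $\beta\sqrt{\log(1/\beta)/n}$ is therefore optimal whenever it is below the trivial bound $\beta$. The theorem also shows how far their retention can be improved. For example, for constant $\beta$ and $n\ge V+\ln m$, keeping the error $O(1/\sqrt n)$ requires permission to delete a constant fraction of the good batches.

At the other end, if $r\le\beta m/2$ and $s\le V/n$, then $\cC_\ad(r)\gtrsim\beta$ for every $m$. Such a cleaner does no better, up to a constant, than deleting nothing.

When $r$ is proportional to $\beta m$, we also find the leading constant. The retention in~\cite{JO} corresponds to $c=1/6$ below.

\begin{theorem}\label{th:sharp}
Let $\beta\to0$ with $n\ge\beta^{-2}$, $m\ge V\ln n/\beta^2$, and $r/a\to c\in(0,1]$. Against adaptive adversaries, there is an $r$-cleaner whose error is, with probability $1-o(1)$, at most
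\[
(1-c+o(1))\,\beta\sqrt{\frac{\ln(1/\beta)}{2n}}.
\]
An oblivious adversary forces every $r$-cleaner to have error at least $(1-c-o(1))\,\beta\sqrt{\ln(1/\beta)/(2n)}$ with probability at least $3/4-o(1)$.
\end{theorem}

The oblivious upper bound comes from a stronger guarantee, which protects every good batch individually.

\begin{theorem}\label{th:obl}
Let $m\ge20$, $n\ge2$ and $0<\alpha\le\beta$. There is an algorithm that, against any oblivious adversary, deletes each good batch with probability at most $\alpha$ and satisfies
\[
\E\|\bar p_{B'}-p\|\lesssim\sqrt{\frac V{mn}}+\beta\sqrt{\frac{\ln(1/\alpha)}n}.
\]
\end{theorem}

\subsection{Binary classification}
Let $\cH$ be a class of Boolean functions and let the samples be labeled. The classifiers of~\cite{JO,KFAL} apply empirical risk minimization (ERM) to the cleaned data. For this purpose the cleaner need only make the minimizer good, rather than make all probabilities accurate. This turns out to be no easier.

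\begin{theorem}\label{th:class}
Let $\cH$ have VC dimension $V$, and let $r\le\beta m/2$. The minimax expected excess risk of an $r$-cleaner followed by ERM over $\cH$ is of order $\sqrt{V/(mn)}+\beta\Delta_\ad(s)$ for adaptive adversaries, and of order $\sqrt{V/(mn)}+\beta\Delta_\ob(s)$ for oblivious ones.
\end{theorem}

\subsection{Efficient cleaning for unions of intervals}
We do not bound the running time of the general algorithms. For the family $\cF_k$ of unions of at most $k$ real intervals, where $V=2k$, any estimate can be turned into a cleaner efficiently.

\begin{theorem}\label{th:eff}
Let $\cF=\cF_k$ and $r<a$. There is a polynomial-time algorithm that takes $B$, a finitely supported distribution $\hat p$, and $\epsilon\ge0$, with the following guarantee against adaptive adversaries. With probability at least $0.9$, if $\|\hat p-p\|\le\epsilon$, then it deletes at most $r$ good batches and
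\[
\|\bar p_{B'}-p\|\lesssim\epsilon+\beta\Delta_\ad(s)+\sqrt{\frac{k\,(1+\beta\ln^3(mn))}{mn}}.
\]
\end{theorem}

Theorem 2 of~\cite{JO} computes a $\hat p$ with $\epsilon\lesssim\beta\sqrt{\ln(1/\beta)/n}$ in polynomial time, with any constant confidence, once $m\gtrsim k\sqrt n\ln(n/\beta)/\beta^3$. If $n<\ln(1/\beta)$, use $\hat p=\bar p_B$ instead. When also $m\ge k\ln^3(mn)/\beta$, we obtain error $O(\beta\Delta_\ad(s))$ in polynomial time. This is the rate of Theorem~\ref{th:main} for every $r\le\beta m/2$.

\section{Preliminaries}\label{sec:prelim}
Let $\mu_b$ be the empirical distribution of batch $b$, let $x_b=\mu_b-p$, and let $\pt_x$ be the unit mass at $x$. We make the usual measurability assumptions on $\cF$. Let $\cL$ be the event $|B_G\setminus B'|\le r$.

Put $\phi=\min\{1,\sqrt{V/(sn)}\}$. Then
\begin{equation}\label{eq:phi}
\Delta_\ad(s)\asymp\Delta_\ob(s)+\phi,
\qquad\text{and}\qquad
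\beta\phi\lesssim\sqrt{V/(mn)}\quad\text{if $s>a/2$ or $m<20$.}
\end{equation}
Also, $\Delta_\ob(s)$ is non-increasing in $s$ and at least $1/\sqrt n$.

Clearly $\cC_\ad(r)\ge\cC_\ob(r)$, and each is at least the corresponding estimation error. We use the known bounds
\begin{equation}\label{eq:known}
\cE_\ad\ge\cE_\ob\gtrsim\sqrt{\frac V{mn}}+\frac\beta{\sqrt n}.
\end{equation}
The first term is the classical bound for clean data~\cite{DGL}, since the adversary may submit genuine batches. The second is from~\cite{QV}, and we recall why it holds for oblivious adversaries. For a small constant $c$, the batch distributions of two coins with biases $\frac12\pm c\beta/\sqrt n$ are within total variation $\beta/4$. They therefore have a common $\beta/4$-contamination. By Markov's inequality, an oblivious adversary can simulate $m$ draws from it, under either coin, except with probability $1/4$. Both terms also bound the minimax excess risk in classification, where the coin is the label of one shattered point.

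\section{Tools from VC theory}\label{sec:vc}
There is a universal constant $C_0$ such that, for independent $X_1,\dots,X_t\sim q$ and independent uniform signs $\sigma_l$,
\begin{equation}\label{eq:vc}
\E\Big\|\sum_{l\le t}(\pt_{X_l}-q)\Big\|\le C_0\sqrt{Vt},
\qquad
\E\Big\|\sum_{l\le t}\sigma_l\pt_{X_l}\Big\|\le C_0\sqrt{Vt}.
\end{equation}
By the bounded-differences inequality, a function of $t$ independent variables that changes by at most $c$ with each variable is sub-Gaussian about its mean, with variance proxy $tc^2/4$. See~\cite{DL} for both facts.

For a given collection of good batches, let
\[
M(j)=\max_{|T|\le j}\Big\|\sum_{b\in T}x_b\Big\|,
\]
where $T$ ranges over its sub-collections. For $1\le j\le m$, define
\[
\theta_\delta(j)=\min\Bigg\{1,\ C_0\sqrt{\frac V{jn}}+\sqrt{\frac{\ln(em/j)}{2n}}+\sqrt{\frac{\ln(1/\delta)}{2jn}}\Bigg\}.
\]

\begin{lemma}\label{lem:subsets}
For at most $m$ independent good batches, $\E M(j)\le j\theta_1(j)$, and $M(j)\le j\theta_\delta(j)$ with probability at least $1-\delta$.
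\end{lemma}
\begin{proof}
There are at most $(em/j)^j$ choices of $T$. For each, the norm is at most $j$, has mean at most $C_0\sqrt{Vj/n}$, and has variance proxy $j/(4n)$. Apply the sub-Gaussian maximal inequality and the union bound.
\end{proof}

The next lemma is the standard resilience argument~\cite{SCV}. It provides a preliminary estimate.

\begin{lemma}\label{lem:core}
Consider $m'\in[0.9m,m]$ batches of size $n'\in[n/3,n]$, at most $a$ of them adversarial. One can select a sub-collection $B_*$, called the \emph{core}, such that
\[
\E\|\bar p_{B_*}-p\|\lesssim\sqrt{V/(mn)}+\beta\Delta_\ob(a).
\]
For each $\delta$, the same bound plus $O(\sqrt{\ln(1/\delta)/(mn)})$ holds for $\|\bar p_{B_*}-p\|$ with probability $1-\delta$.
\end{lemma}
\begin{proof}
For a sub-collection $W$ of size $m'-a$, let $\omega(W)$ be the largest $\|\bar p_U-\bar p_W\|$ over $U\subseteq W$ with $|U|\ge m'-2a$. Let $B_*$ minimize $\omega$, and let $G$ be a fixed set of $m'-a$ good batches. Comparing both to $U=B_*\cap G$ gives $\|\bar p_{B_*}-\bar p_G\|\le2\omega(G)$.

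Since $m'-2a\ge m/10$, every $U\subseteq G$ with $|U|\ge m'-2a$ satisfies
\[
\|\bar p_U-p\|\le H:=\frac{10}m\Big(\Big\|\sum_{b\in G}x_b\Big\|+M(a)\Big).
\]
Hence $\omega(G)\le2H$ and $\|\bar p_{B_*}-p\|\le5H$. Now use~\eqref{eq:vc}, bounded differences, and Lemma~\ref{lem:subsets}.
\end{proof}

\section{Cleaning with few good batches lost}\label{sec:upper}

\subsection{Adaptive adversaries}
Algorithm~\ref{alg:restore} first deletes $a$ batches so as to fit an estimate $\hat p$. If too many of them are good, then some group of deleted batches has an accurate average and can be restored. The estimate may be any bounded set function on $\cF$.

\begin{algorithm}[H]
\caption{Batch Restoration}\label{alg:restore}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $B$, $r$, an estimate $\hat p$, and parameters $\epsilon,\delta$
\STATE Let $B'$ minimize $\|\bar p_{B'}-\hat p\|$ among sub-collections of size $g$
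\WHILE{$|B\setminus B'|>r$}
\STATE $j\gets\min\{s,\ |B\setminus B'|-r\}$
\STATE Find $T\subseteq B\setminus B'$ with $|T|=j$ and $\|\bar p_T-\hat p\|\le\theta_\delta(j)+\epsilon$; if there is none, exit the loop
\STATE $B'\gets B'\cup T$
\ENDWHILE
\STATE \textbf{return} $B'$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:restore}
The probability that $\|\hat p-p\|\le\epsilon$ and Algorithm~\ref{alg:restore} deletes more than $r$ good batches is at most $2\delta$. Its output always satisfies
\[
\|\bar p_{B'}-p\|\le\frac{a-r}g\,\theta_\delta(s)
+O\Bigg(\epsilon+\|\hat p-p\|+\|\bar p_{B_G}-p\|+\frac\beta{\sqrt n}+\sqrt{\frac{V+\ln(1/\delta)}{mn}}\Bigg).
\]
\end{lemma}
\begin{proof}
The group size $j$ equals $s$, except possibly in one final round where it is $j_0=(a-r)\bmod s$. With probability $1-2\delta$, the bound of Lemma~\ref{lem:subsets} holds for both sizes. If also $\|\hat p-p\|\le\epsilon$, then any $j$ good batches pass the test. So when the loop ends, either at most $r$ batches are deleted, or fewer than $j\le r+1$ of the deleted ones are good.

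The initial $B'$ satisfies $\|\sum_{b\in B'}(\mu_b-\hat p)\|\le g\|\bar p_{B_G}-\hat p\|$. At most $a-r$ batches are restored. They increase this norm by at most $(a-r)(\theta_\delta(s)+\epsilon)$, plus, if $j_0>0$,
\[
j_0\big(\theta_\delta(j_0)-\theta_\delta(s)\big)
\le C_0\sqrt{\frac{Vj_0}n}+j_0\sqrt{\frac{\ln(s/j_0)}{2n}}+\sqrt{\frac{j_0\ln(1/\delta)}{2n}}.
\]
In that case $j_0\sqrt{\ln(s/j_0)}\le s\le a$. Divide by $|B'|\ge g\ge0.6m$ and use the triangle inequality.
\end{proof}

\subsection{Oblivious adversaries}
We now prove Theorem~\ref{th:obl}. A good batch can typically be at distance $\sqrt{V/n}$ from $p$, so testing this distance is too weak. We instead test the effect of a batch on a smoothed norm of the accumulated error.

Let $Y_1,Y_2,\dots$ be independent draws from $\bar p_B$, the empirical distribution of \emph{all} the samples, and let $\sigma_l$ be independent uniform signs. For $j\ge0$, define
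\[
\Phi_j(z)=\E_{Y,\sigma}\Big\|z+\frac8n\sum_{l=1}^{nj}\sigma_l\pt_{Y_l}\Big\|.
\]
Each $\Phi_j$ is convex and $1$-Lipschitz in $\|\cdot\|$, and depends on the data only through $\bar p_B$. We have $\Phi_0(z)=\|z\|$. Jensen's inequality gives $\Phi_j\le\Phi_{j+1}$, and~\eqref{eq:vc} gives $\Phi_j(0)\le8C_0\sqrt{Vj/n}$.

\begin{lemma}\label{lem:step}
Fix $\bar p_B$, $z$ and $j$. Let $\mu$ be the empirical distribution of $n$ draws without replacement from a multiset whose empirical distribution $q$ satisfies $q\le4\bar p_B$. Then
\[
\E\,\Phi_j(z+\mu-q)\le\Phi_{j+1}(z).
\]
Moreover, $\Phi_j(z+\mu)$ exceeds its mean by more than $v\ge0$ with probability at most $e^{-2nv^2}$.
\end{lemma}
\begin{proof}
Let $\Psi(w)=\Phi_j(z+w)$. Let $X_1,\dots,X_n\sim q$ and $\xi_1,\dots,\xi_n\sim\mathrm{Bernoulli}(1/4)$ be independent. We claim that
\begin{align*}
\E\Psi(\mu-q)
&\le\E\Psi\Big(\frac1n\sum_l(\pt_{X_l}-q)\Big)
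\le\E\Psi\Big(\frac2n\sum_l\sigma_l\pt_{X_l}\Big)\\
&\le\E\Psi\Big(\frac8n\sum_l\xi_l\sigma_l\pt_{X_l}\Big)
\le\E\Psi\Big(\frac8n\sum_l\sigma_l\pt_{Y_l}\Big)=\Phi_{j+1}(z).
\end{align*}
The first step is Hoeffding's comparison~\cite{Hoe}. Draw $n$ items with replacement and complete the distinct ones at random to a set of $n$ items. This set is uniform, and given the set, each of its items was drawn once on average, so Jensen's inequality applies. The second step is symmetrization, and the third is Jensen's inequality over $\xi$. For the fourth, generate $Y_l\sim\bar p_B$ by taking $Y_l=X_l$ if $\xi_l=1$, and drawing from $(4\bar p_B-q)/3$ otherwise. Then apply Jensen's inequality to the signs with $\xi_l=0$.

For the tail bound, reveal the draws one at a time. Any two values of the next draw can be coupled, by transposing them, so that the completed batches differ as multisets in at most one sample. Each increment of the Doob martingale thus lies in an interval of length $1/n$, and the Azuma--Hoeffding inequality gives the claim.
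\end{proof}

For a large enough universal constant $C$, set
\[
\Theta=C\Big(\sqrt{V/(mn)}+\sqrt{\ln(1/\alpha)/n}\Big).
\]

\begin{algorithm}[H]
\caption{Sequential Cleaning}\label{alg:seq}
\begin{algorithmic}[1]
\STATE Split $B$ by position into $20$ parts, each of at most $m/10$ batches
\FOR{each part $J=(b_1,\dots,b_h)$}
\STATE Truncate the batches outside $J$ to their first $\lfloor n/2\rfloor$ samples, and let $\hat p_J$ be the empirical distribution of their core
\STATE $z_0\gets0$
\FOR{$i=1,\dots,h$}
\STATE $D_i\gets\Phi_{h-i}(z_{i-1}+\mu_{b_i}-\hat p_J)-\Phi_{h-i+1}(z_{i-1})$
\STATE If $D_i\le\Theta$, accept $b_i$ and set $z_i\gets z_{i-1}+\mu_{b_i}-\hat p_J$; otherwise set $z_i\gets z_{i-1}$
\ENDFOR
\ENDFOR
\STATE \textbf{return} the accepted batches if there are at least $m/2$ of them, and otherwise the core of $B$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:obl}]
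Condition on the adversary's choices. Since it is oblivious, the good samples remain independent draws from $p$.

Fix a part $J$ and a good batch $b_i$ in it. Call a sample \emph{hidden} if it lies in a good batch among $b_i,\dots,b_h$, or is one of the last $\lceil n/2\rceil$ samples of a good batch outside $J$. At least $m/2$ good batches lie outside $J$, so at least $mn/4$ samples are hidden. Their empirical distribution $q_i$ therefore satisfies $q_i\le4\bar p_B$.

Let $\cG_i$ be generated by $q_i$ and all the samples that are not hidden. It determines $\bar p_B$, $\hat p_J$ and $z_{i-1}$. Given $\cG_i$, the hidden samples are a uniformly random arrangement of a known multiset, so $b_i$ is drawn from that multiset without replacement. Lemma~\ref{lem:step} and the Lipschitz property give
\begin{equation}\label{eq:drift}
\E[D_i\mid\cG_i]\le\|q_i-\hat p_J\|,
\qquad
\Pr\big(D_i>\|q_i-\hat p_J\|+v\ \big|\ \cG_i\big)\le e^{-2nv^2}.
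\end{equation}

Unconditionally, $q_i$ is the empirical distribution of at least $mn/4$ independent samples from $p$. By~\eqref{eq:vc} and Lemma~\ref{lem:core}, both $\E\|q_i-\hat p_J\|$ and $\E\|\hat p_J-p\|$ are $O(\kappa)$, where
\[
\kappa=\sqrt{V/(mn)}+\beta\Delta_\ob(a).
\]
The corresponding tail bounds show that, for large $C$, $\|q_i-\hat p_J\|\le\Theta/2$ except with probability $\alpha/22$. Taking $v=\Theta/2$ in~\eqref{eq:drift}, batch $b_i$ is rejected with probability at most $\alpha/11$.

The algorithm falls back on the core only if more than $m/10$ good batches are rejected. By Markov's inequality, this has probability at most $10\alpha/11$. Each good batch is thus deleted with probability at most $\alpha$.

To bound the error, observe that
\[
\Phi_{h-i}(z_i)-\Phi_{h-i+1}(z_{i-1})\le\min\{D_i,\Theta\}.
\]
Indeed, the left side is $D_i$ if $b_i$ is accepted, and is non-positive otherwise. Use the bound $\Theta$ for the $a_J$ adversarial batches in $J$, use $D_i$ for the good ones, and sum over $i$. By~\eqref{eq:drift},
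\[
\E\|z_h\|\le8C_0\sqrt{Vh/n}+a_J\Theta+O(h\kappa).
\]
Summing over the $20$ parts and replacing each $\hat p_J$ by $p$ gives
\[
\E\Big\|\sum_{b\text{ accepted}}x_b\Big\|\lesssim m\kappa+a\Theta.
\]
The output's error is at most $2/m$ times this norm, plus the error of the core of $B$. Its expectation is therefore $O(\kappa+\beta\Theta)$. Since $\alpha\le\beta$, this is the stated bound.
\end{proof}

\section{Lower bounds for cleaning}\label{sec:lower}
In both attacks $r<a$, and the batches are listed in uniformly random order.

\subsection{Hiding in the tail}
Let $p$ be supported on two points, the first having probability $\pi$. Let $Z_b$ be the frequency of the first point in batch $b$, minus $\pi$, and let $Z$ have the distribution of $Z_b$ for a good batch.

\begin{lemma}\label{lem:tail}
Suppose that $u>1/\sqrt n$ and $\Pr(Z\ge u)\ge s/g$. There is an oblivious adversary such that, for every algorithm, on the event $\cL$,
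\[
\sum_{b\in B'}Z_b\ge(a-r)u-R,
\qquad\text{where } R\ge0\text{ and }\ \E[R\one_\cL]\le\frac{3a+\sqrt m}{\sqrt n}.
\]
\end{lemma}
\begin{proof}
The function $t\mapsto\E(Z-t)_+$ is continuous, is at least $s/(g\sqrt n)$ at $u-1/\sqrt n$, and vanishes at $1-\pi$. Choose $t\ge u-1/\sqrt n>0$ with
\[
\E(Z-t)_+=\frac s{g\sqrt n},
\]
and let $\tau=\Pr(Z>t)$. The adversary draws its batches independently from the distribution of a good batch conditioned on $Z>t$.

We first bound $\tau$ from below. Let $W=n(Z+\pi)$, and let $i_0$ be the least integer above $n(\pi+t)$. For $i_0\le i\le n$,
\[
\frac{\Pr(W=i+1)}{\Pr(W=i)}=\frac{(n-i)\pi}{(i+1)(1-\pi)}\le\frac\pi{\pi+t}\le1-t.
\]
Hence $n\E(Z-t)_+\le\sum_{i\ge i_0}\Pr(W\ge i)\le\tau/t$, that is,
\begin{equation}\label{eq:tau}
g\tau\ge st\sqrt n.
\end{equation}

Call $b$ a \emph{tail batch} if $Z_b>t$, and let $N\sim\mathrm{Bin}(g,\tau)$ count the good tail batches. The likelihood of the input is the same whichever $a$ of the $N+a$ tail batches are adversarial. So, given the input and the algorithm's randomness, the adversarial batches form a uniformly random $a$-subset of the tail batches.

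List the tail batches with the deleted ones first. The $N$ good ones cut this list into $N+1$ gaps, each containing $a/(N+1)$ adversarial batches in expectation. On $\cL$, all deleted adversarial batches lie in the first $s$ gaps. If $Y$ is their number, then by~\eqref{eq:tau},
\[
\E[Y\one_\cL]\le\E\frac{as}{N+1}\le\frac{as}{g\tau}\le\frac a{t\sqrt n}.
\]

The retained adversarial batches contribute at least $(a-Y)t$ to $\sum_{b\in B'}Z_b$. On $\cL$, the values $Z_b$ of the deleted good batches sum to at most $rt+\sum_{b\in B_G}(Z_b-t)_+$. The claimed inequality therefore holds with
\[
R=\frac a{\sqrt n}+Yt+\sum_{b\in B_G}(Z_b-t)_++\Big|\sum_{b\in B_G}Z_b\Big|.
\]
The last two terms have expectations $s/\sqrt n\le a/\sqrt n$ and at most $\sqrt{m/n}$, respectively.
\end{proof}

To choose $u$ we use the reverse Chernoff bound of~\cite{KY}: if $\pi,\zeta\in(0,\frac12]$ and $\zeta^2\pi n\ge3$, then $\Pr(Z\ge\zeta\pi)\ge e^{-9\zeta^2\pi n}$. Set
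\begin{equation}\label{eq:u}
u_0=\min\Big\{\frac18,\ \frac16\sqrt{\frac{\ln(g/s)}n}\Big\}.
\end{equation}
Since $g/s\ge1.5$ and $g\ge0.6m$, we have $u_0\asymp\Delta_\ob(s)$. If $\pi\in[\frac14,\frac12]$ and $u_0\ge2/\sqrt n$, then taking $\zeta=u_0/\pi$ gives $\Pr(Z\ge u_0)\ge e^{-36nu_0^2}\ge s/g$. In that case Lemma~\ref{lem:tail} applies with $u=u_0$.

\subsection{Framing good batches}
The second attack is stated for labeled points, so that it covers both classification and $\cF$ distance. Let $p_{d,\gamma}$ be the distribution on $[d]\times\{0,1\}$ under which the point is uniform and the label is, independently, $1$ with probability $\frac12-\gamma$. Call a point \emph{flipped} if, in $B'$, it appears with label $1$ more often than with label $0$.

\begin{lemma}\label{lem:frame}
There are universal constants $K$ and $C$ with the following property. Let $1\le d\le sn$, let $\varphi=\sqrt{d/(sn)}$, and suppose that
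\begin{equation}\label{eq:cond}
\beta\varphi\ge C\Big(\sqrt{d/(mn)}+\beta\Delta_\ob(s)\Big).
\end{equation}
Then for some $\gamma\asymp\beta\varphi$ and $p=p_{d,\gamma}$, an adversary who reads only $Ks$ good batches forces every $r$-cleaner to have at least $d/400$ flipped points in expectation.
\end{lemma}
\begin{proof}
The integer $K$ is chosen below, and then $C\ge\sqrt K$. Condition~\eqref{eq:cond} gives $\beta^2m\ge C^2s$, so $j:=Ks\le a$. Put
\[
\ell=\lfloor a/j\rfloor,\qquad
\lambda=\sqrt{\frac j{nd}},\qquad
P=\ell d\lambda=\sqrt K\,\ell s\varphi,\qquad
\gamma=\frac P{400m}.
\]
Then $a\varphi/(2\sqrt K)\le P\le a\varphi/\sqrt K$, so $\gamma\asymp\beta\varphi$ and $\gamma\le1/4$.

The adversary reads $j$ good batches $b_1,\dots,b_j$ and submits $\ell$ copies of each. Its remaining batches, fewer than $j$, are fresh draws from $p$. Let $H$ consist of the good batches and these fresh ones. In this proof $M$ refers to $H$, and $\|\cdot\|$ to the family of all subsets of $[d]\times\{0,1\}$, whose VC dimension is $2d$.

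\emph{Few copies are deleted.} Let $f_i$ be the fraction deleted from the cluster formed by $b_i$ and its copies, and let $F=\sum_if_i$. Condition on the input, the positions occupied by each cluster, and the cleaner's randomness. The originals are independently and uniformly placed within their clusters. So they are deleted independently, with probabilities $f_i$. If $F>8s$, Chebyshev's inequality bounds the conditional probability of $\cL$ by $F/(F-s)^2<1/6$. Hence the event
\[
\mathcal A=\cL\cap\{F\le8s\}
\]
has probability at least $1/2$.

Let $w=\sum_{i\le j}x_{b_i}$, and let $Q$ be the set of deleted batches outside the clusters. Then
\begin{equation}\label{eq:decomp}
\sum_{b\in B'}\mu_b=|B'|\,p+\ell w+\nu,
\qquad
\nu=\sum_{b\in H}x_b-(\ell+1)\sum_if_ix_{b_i}-\sum_{b\in Q}x_b.
\end{equation}
On $\mathcal A$, the vector $(f_i)$ is a convex combination of indicators of sets of size at most $8s$, and $|Q|\le r+j\le2a$. Therefore, on $\mathcal A$,
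\[
\|\nu\|\le\Big\|\sum_{b\in H}x_b\Big\|+16\ell M(s)+2M(a).
\]
By~\eqref{eq:vc}, Lemma~\ref{lem:subsets}, and $\ell s\le a$, there is a constant $C_1$, independent of $K$, such that
\begin{equation}\label{eq:nu}
\E\big[\|\nu\|\one_{\mathcal A}\big]\le C_1\Big(\ell s\varphi+a\Delta_\ob(s)+\sqrt{dm/n}\Big).
\end{equation}

\emph{The copied noise is spread over many points.} For a signed measure $z$, write $z[x]=z(x,1)-z(x,0)$. The variable $nw[x]$ is a centered sum of $jn\ge d$ independent variables in $\{-1,0,1\}$, each with variance between $3/(4d)$ and $1/d$. Hence
\[
\tfrac34\lambda^2\le\E w[x]^2\le\lambda^2,
\qquad
\E w[x]^4\le\frac{3(jn/d)^2+4jn/d}{n^4}\le7\lambda^4.
\]
By H\"older's inequality,
\[
\E w[x]_+=\tfrac12\E|w[x]|\ge\frac{(\E w[x]^2)^{3/2}}{2(\E w[x]^4)^{1/2}}\ge0.12\lambda.
\]
Since $(y-4\lambda)_+\le y^2/(16\lambda)$, the variable
\[
X=\sum_{x\in[d]}\min\{w[x]_+,4\lambda\}
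\]
has mean at least $d\lambda/20$. One sample changes $X$ by at most $2/n$, so its variance is at most $j/n$. Thus
\begin{equation}\label{eq:X}
\E[X\one_{\mathcal A}]\ge d\lambda/40-\sqrt{j/n}.
\end{equation}

\emph{Many points are flipped.} Let
\[
\Lambda=\sum_{x\in[d]}\min\Big\{\Big(\sum_{b\in B'}\mu_b[x]\Big)_+,\ 4\ell\lambda\Big\}.
\]
At least $\Lambda/(4\ell\lambda)$ points are flipped. As $\sum_x|p[x]|=2\gamma$ and $\sum_x|\nu[x]|\le2\|\nu\|$, equation~\eqref{eq:decomp} gives $\Lambda\ge\ell X-2\|\nu\|-2\gamma m$. Combine this with $\Lambda\ge0$, \eqref{eq:nu}, \eqref{eq:X}, and $\ell\sqrt{j/n}\le a\Delta_\ob(s)$ to get
\[
\E\Lambda\ge\frac P{40}-\frac{2C_1P}{\sqrt K}-(2C_1+1)\Big(a\Delta_\ob(s)+\sqrt{dm/n}\Big)-\frac P{200}.
\]
Choose $K$ so that the second term is at most $P/200$. By~\eqref{eq:cond}, a large enough $C$ makes the third at most $P/200$ as well. Then $\E\Lambda\ge P/100=\ell d\lambda/100$, which proves the lemma.
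\end{proof}

\begin{remark}
There are only $d$ points, so at least $d/800$ of them are flipped with probability at least $1/800$. Also, the attack does not need exact duplicates. For unions of intervals, replace each point by its own interval, and redraw every sample uniformly within its interval. All $mn$ samples are then distinct, and the redrawing can be viewed as part of the cleaner's randomness.
\end{remark}

\subsection{Combining the bounds}
\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Upper bounds.} Let $\cE$ be the estimation error for the adversary type at hand, and take an estimator with expected error at most $2\cE$. Run Algorithm~\ref{alg:restore} with $\epsilon=16\cE$ and $\delta=1/16$. By Markov's inequality, Lemma~\ref{lem:restore} and~\eqref{eq:known}, this is an $r$-cleaner with expected error
\[
O\big(\cE+(\beta-r/m)\Delta_\ad(s)\big).
\]
This proves the adaptive bound. By~\eqref{eq:phi}, it also proves the oblivious bound if $s>a/2$, or $m<20$, or $\Delta_\ob(s)=1$. The last case includes $n=1$. In the remaining cases $\beta-r/m\ge\beta/2$, and we apply Theorem~\ref{th:obl} with $\alpha=s/(4m)$. By Markov's inequality, its algorithm is an $r$-cleaner.

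\emph{Oblivious lower bound.} Since $\cC_\ob(r)\ge\cE_\ob$, by~\eqref{eq:known} we may assume that $r<a$ and $u_0\ge2/\sqrt n$. Apply Lemma~\ref{lem:tail} with $\pi=1/2$ on two points shattered by $\cF$. As $\Pr(\cL)\ge3/4$,
\[
m\,\cC_\ob(r)\ge\tfrac34(a-r)u_0-(3a+\sqrt m)/\sqrt n.
\]
By~\eqref{eq:known}, the subtracted term is $O(m\,\cC_\ob(r))$. Hence $\cC_\ob(r)\gtrsim(\beta-r/m)\Delta_\ob(s)$.

\emph{Adaptive lower bound.} We have $\cC_\ad(r)\ge\max\{\cE_\ad,\cC_\ob(r)\}$. By~\eqref{eq:phi}, it remains to show that $\cC_\ad(r)\gtrsim\beta\phi$ when $s\le a/2$. Take $d=\min\{\lfloor V/2\rfloor,sn\}$, so that $\varphi\asymp\phi$. If~\eqref{eq:cond} fails, the claim follows from~\eqref{eq:known} and the oblivious bound. Otherwise identify $2d$ shattered points with $[d]\times\{0,1\}$ and apply Lemma~\ref{lem:frame}. Each flipped point contributes at least $2\gamma/d$ to the $L_1$ distance between $\bar p_{B'}$ and $p$. Thus $\E\|\bar p_{B'}-p\|\ge\gamma/400\gtrsim\beta\phi$.

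Finally, the explicit formulas for $r\le a/2$ follow from~\eqref{eq:known}, Lemma~\ref{lem:core}, and $\Delta_\ob(a)\le\Delta_\ob(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:class}]
Let $\cF$ consist of the error sets $\{(x,y):h(x)\ne y\}$ for $h\in\cH$. It has VC dimension $V$, and the excess risk of ERM on $B'$ is at most $2\|\bar p_{B'}-p\|$. Theorem~\ref{th:main} then gives the upper bounds.

The lower bound $\sqrt{V/(mn)}+\beta/\sqrt n$ holds for all learners, as noted in Section~\ref{sec:prelim}. It already dominates $\beta\Delta_\ob(s)$, up to a constant, unless
\[
au_0\ge16(3a+\sqrt m)/\sqrt n.
\]
In that case, put all the mass on one shattered point, and let label $1$ have probability $\pi=\frac12-\gamma$, where $\gamma=\beta u_0/4$. By Lemma~\ref{lem:tail} and Markov's inequality, with probability at least $1/2$, the event $\cL$ holds and $R<au_0/4$. Then $\sum_{b\in B'}Z_b>\gamma m$, so label $1$ has a strict majority in $B'$. ERM then has excess risk $2\gamma\asymp\beta\Delta_\ob(s)$.

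For adaptive adversaries, take $d=\min\{V,sn\}$ shattered points. If~\eqref{eq:cond} fails, the bounds just proved dominate $\beta\phi$. Otherwise apply Lemma~\ref{lem:frame}. ERM predicts $1$ on every flipped point, and each costs $2\gamma/d$. The expected excess risk is thus at least $\gamma/200\gtrsim\beta\phi$.
\end{proof}

\section{Computationally efficient cleaning in $\cF_k$ distance}\label{sec:eff}
We replace the search over groups in Algorithm~\ref{alg:restore} by a linear program. Its solution deletes batches fractionally, and we control the rounding with a Euclidean norm.

Sort the distinct sample values, and consider the dyadic blocks of consecutive values. They form $L=O(\ln(mn))$ levels. Identify each block $I$ with the real interval that it spans, and let
\[
|z|_2^2=\sum_Iz(I)^2.
\]
The sample values in any set of $\cF_k$ form a disjoint union of at most $2kL$ blocks. So for $z$ supported on the sample values,
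\begin{equation}\label{eq:dyadic}
\|z\|\le\sqrt{2kL}\,|z|_2.
\end{equation}

We use the relative-deviation inequality~\cite[Theorem 10]{JO} for the family of intervals. It implies that a good batch satisfies
\[
x_b(I)^2\le\eta^2\big(\mu_b(I)+p(I)\big)\quad\text{for all intervals }I,
\]
except with probability $8(2n+1)^2e^{-n\eta^2/4}$.

\begin{proof}[Proof of Theorem~\ref{th:eff}]
Set $\eta^2=\frac4n\ln(240m(2n+1)^2)$ and $\theta=\theta_{1/30}(s)\lesssim\Delta_\ad(s)$. With probability at least $0.9$, all good batches satisfy the relative-deviation bound, $M(s)\le s\theta$, and $\|\bar p_{B_G}-p\|\lesssim\sqrt{k/(mn)}$. Assume these events, and that $\|\hat p-p\|\le\epsilon$.

\emph{Pruning.} The blocks in one level are disjoint, so every good batch has $|x_b|_2^2\le2L\eta^2$. Any two good batches are therefore within $|\cdot|_2$-distance $\rho=2\eta\sqrt{2L}$. Let $B_1$ consist of the batches that are within $\rho$ of at least $g$ batches, counting themselves. Then $B_G\subseteq B_1$. Since $2g>m$, any two members of $B_1$ have a common neighbor, so $B_1$ has diameter at most $2\rho$.

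\emph{Fractional deletion.} Let $y_b=\mu_b-\hat p$, and find $u\in[0,1]^{B_1}$ that minimizes
\[
\Big\|\sum_{b\in B_1}(1-u_b)y_b\Big\|+2(\theta+\epsilon)\sum_{b\in B_1}u_b.
\]
Dynamic programming finds a set of $\cF_k$ that attains the norm of a finitely supported signed measure. After rounding the parameters up to rationals, the ellipsoid method therefore solves this linear program exactly in polynomial time.

At most $r$ good batches have $u_b>0$. Otherwise, decrease $s$ such coordinates by a small $\zeta>0$. The norm grows by at most $\zeta s(\theta+\epsilon)$, while the penalty drops by twice as much, contradicting optimality. Comparing $u$ with the indicator of $B_1\setminus B_G$ also gives
\begin{equation}\label{eq:lp}
\Big\|\sum_{b\in B_1}(1-u_b)y_b\Big\|\le g\|\bar p_{B_G}-\hat p\|+2a(\theta+\epsilon).
\end{equation}

\emph{Rounding.} While two coordinates $b,b'$ are fractional, add $\zeta$ to $u_b$ and subtract it from $u_{b'}$, increasing $|\zeta|$ until one of them is integral. The accumulated rounding error $\nu$, initially zero, changes by $\zeta(\mu_b-\mu_{b'})$. Choose the sign of $\zeta$ so that this change has non-positive inner product with $\nu$. Then $|\nu|_2^2$ grows by at most $4\rho^2$. There are at most $a+r\le2a$ steps, so~\eqref{eq:dyadic} gives
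\[
\|\nu\|\le4\rho\sqrt{kLa}\lesssim\sqrt{ka\ln^3(mn)/n}.
\]
If one fractional coordinate $b$ remains, set it to $0$. This costs at most
\[
\|y_b\|\le2\rho\sqrt{2kL}+\|\bar p_{B_G}-\hat p\|.
\]

Return $B'=\{b\in B_1:u_b=0\}$. Rounding never changes a zero coordinate, so at most $r$ good batches are deleted, and $|B'|\ge g-r\ge m/5$. Adding the rounding errors to~\eqref{eq:lp} and dividing by $|B'|$ proves the theorem.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{th:sharp}}
\emph{Upper bound.} Let $\hat p(S)$ be the median of $\{\mu_b(S):b\in B\}$. We analyze it by the usual median-of-means argument, as in~\cite{YCRB}.

Consider the events $\{b:n\mu_b(S)\ge i\}$ on the space of batches, for $S\in\cF$ and integer $i$. On $t\ge V$ batches they induce at most $(n+2)(etn/V)^V$ patterns, so their VC dimension is $O(V\ln n)$. By~\eqref{eq:vc} and bounded differences, with probability $1-1/n$, all their frequencies among the good batches are within $O(\beta)$ of their probabilities. The adversarial batches change each frequency by at most $\beta$.

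Thus, for every $S$, the value $n\hat p(S)$ lies between the $\frac12\pm O(\beta)$ quantiles of $\mathrm{Bin}(n,p(S))$. These quantiles are within $O(\beta\sqrt n+1)$ of the mean. This follows from the Berry--Esseen theorem if the variance exceeds a large constant, and from Chebyshev's inequality otherwise. Since $n\ge\beta^{-2}$, we get $\|\hat p-p\|\le\epsilon$ for some fixed $\epsilon=O(\beta/\sqrt n)$.

Run Algorithm~\ref{alg:restore} with this $\epsilon$ and $\delta=1/n$. As $s=(c+o(1))\beta m$, both $V/s$ and $(\ln n)/s$ tend to zero. Hence
\[
\theta_\delta(s)=(1+o(1))\sqrt{\frac{\ln(1/\beta)}{2n}},
\qquad
\frac{a-r}g=(1-c+o(1))\beta.
\]
With probability $1-o(1)$, at most $r$ good batches are deleted and all the other terms in Lemma~\ref{lem:restore} are $O(\beta/\sqrt n)$. This gives the upper bound.

\emph{Lower bound.} We may assume that $c<1$. Take $\pi=1/2$ on two shattered points, fix $\zeta\in(0,1)$, and let $u=(1-\zeta)\sqrt{\ln(1/\beta)/(2n)}$. Then $u\to0$ and $nu^2\to\infty$. The moderate-deviation estimate for a fair coin gives
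\[
\Pr(Z\ge u)=e^{-(2+o(1))nu^2}=\beta^{(1-\zeta)^2+o(1)},
\]
which eventually exceeds $s/g$. So Lemma~\ref{lem:tail} applies. Since $\sqrt m\le a$, it gives $\E[R\one_\cL]\le4a/\sqrt n=o(au)$. By Markov's inequality, the error is at least $(1-c-o(1))\beta u$ with probability at least $3/4-o(1)$. Letting $\zeta$ tend to zero slowly completes the proof. \qed

\end{document}
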